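# What Local Regularization and Sparsification Can Gain over Stopping Early: Sharp Constants for Convex Local Losses

Claude

*Autonomous unpublished manuscript*

## Abstract

In federated learning with user-level differential privacy, each agent must upload an update of norm at most $S$. Cheng et al. meet this budget with a penalty on long updates (BLUR) and a coordinate mask (LUS). We ask how much these techniques can gain, in local loss decrease, over stopping gradient descent when the update reaches norm $S$. We give sharp answers for convex $L$-smooth losses and exact gradients. For step sizes below a small absolute constant times $1/L$, stopping obtains at least $c_\star\approx0.9438$ of the decrease of any update of no larger norm, and $c_\star$ is optimal. For every step size up to $1/L$, the $n$-th iterate obtains a fraction $c_\star-O(1/n)$; the best previous guarantee we know of is $0.839$. In the small-step limit, a mask can multiply the decrease by at most $1/(1-e^{-\pi})$, and this is tight for LUS. Both constants come from one inequality, whose extremal trajectories are logarithmic spirals.

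## 1. Introduction

Federated learning (FL) with user-level differential privacy (DP) limits the influence of each agent by bounding the norm of its update and adding Gaussian noise [2]. A common way to enforce the bound is to train locally and then clip, which can discard much of the local progress.

Cheng, Wang, Zhang and Cheng [1] therefore shorten the update before it is clipped. Their *Bounded Local Update Regularization* (BLUR) penalizes local models outside the ball of radius $S$ around the global model. Their *Local Update Sparsification* (LUS) then deletes the coordinates that appear to matter least for the local loss.

However, the BLUR penalty vanishes inside the ball. Until the local model first reaches the boundary, BLUR is ordinary local training, and an agent that stops at that moment already has an admissible update. **How much can the remaining BLUR steps and the LUS mask add to the decrease obtained by then?**

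For smooth convex losses, exact gradients and small steps, the answer is a factor of $1.0595\ldots$ in the worst case. By contrast, the factor lost by clipping can grow like the square root of the number of local steps.

We make three contributions.

- We bound the decrease of gradient descent relative to any comparator in terms of one angle and one distance ratio. For convex losses, the bound is tight for every nondegenerate triangle in which the run approaches the comparator, as the step size tends to zero.
- For convex losses, we show that $c_\star\approx0.9438$ is the exact worst-case fraction of the best decrease at the same norm. This holds for all sufficiently small step sizes, and asymptotically in the number of steps for all step sizes up to $1/L$.
- For convex losses and vanishing step size, we find the largest possible gain from a mask as a function of the norm it removes. LUS itself attains this gain.

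Nonconvexity, gradient noise and heterogeneity enter through additive errors. All results concern the training loss within one round.

## 2. Related Work

User-level DP for FL goes back to DP-FedAvg [2], and Zhang et al. [3] analyze how clipping affects its convergence. Cheng et al. [1] give a convergence bound and experiments for BLUR and LUS. They do not compare either technique with the best admissible update or with stopping.

Stopping at the boundary is a classical idea in trust-region methods [4]. Yuan [5] proved that truncated conjugate gradients obtain half of the optimal decrease of a strictly convex quadratic. The closest work to ours is the recent same-radius guarantee of [6]. It shows that, on smooth convex problems, every projected gradient iterate obtains at least $83.9\%$ of the best decrease within its own distance from the start. That constant is attained by one step of size $1/L$ on a planar quadratic. We use the same benchmark and determine the larger constant that governs small steps and long unconstrained runs. We also allow arbitrary comparators, which the analysis of masks requires.

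Another line of work compares early stopping with ridge regularization [7, 8, 9]. For general convex losses it rests on inequality (2) below, which bounds the loss gap through the elapsed time. Our inequality is multiplicative and does not involve time. The idea of turning a gradient flow with a positively homogeneous planar function, used in our examples, goes back to Baillon [10].

## 3. Preliminary

### 3.1. Federated Learning with User-Level DP

We use the protocol of [1] with server learning rate $1$. The server sends $w\in\mathbb R^d$ to $P$ agents. Each agent takes $Q$ gradient steps of size $\eta$ on its loss $f_i$ and clips the resulting update to norm at most $S$. The server adds the average update to $w$, with total noise $\mathcal N(0,\sigma^2S^2I/P^2)$. The global loss $\bar f$ is a weighted average of all the local losses. When discussing one agent, we write $f$ for $f_i$.

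### 3.2. BLUR and LUS

BLUR runs the local steps on
$$f(x)+\tfrac\lambda2\max\{0,\|x-w\|^2-S^2\}.$$
Given the resulting update $\Delta$, LUS keeps in each layer a prescribed number of coordinates with the largest scores $|\partial_jf(w+\Delta)\,\Delta_j|$. The masked update is then clipped. We call the result, before noise, $\Delta^{\rm BL}$.

### 3.3. Local Decrease

**Definition 1.** The *decrease* of an update $v$, and the *best decrease* at radius $R$, are
$$D(v)=f(w)-f(w+v),\qquad D^*(R)=\max_{\|v\|\le R}D(v).$$

**Definition 2.** A *run* of $n\ge1$ steps is a sequence $x_0=w$, $x_{k+1}=x_k-\eta_kg_k$, where $g_k=\nabla f(x_k)$. All step sizes equal $\eta$, except that the last may be any number in $(0,\eta]$. Its update is $\Delta=x_n-w$.

**Assumption 1.** The gradient of $f$ is $L$-Lipschitz, $f+\frac\rho2\|\cdot\|^2$ is convex for some $\rho\ge0$, and $\beta:=1-\eta L/2>0$.

This assumption is in force throughout. One can always take $\rho=L$, and convex losses have $\rho=0$.

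We use two known facts about convex $f$. The first is [11, Theorem 2.1.5]:
$$f(y)\ge f(x)+\langle\nabla f(x),y-x\rangle+\tfrac1{2L}\|\nabla f(y)-\nabla f(x)\|^2.\tag{1}$$
The second is [9, Theorem 1]: if $\eta\le1/L$, then for every $u$,
$$f(x_n)-f(u)\le\frac{\|w-u\|^2-\|x_n-u\|^2}{2\sum_k\eta_k}.\tag{2}$$

## 4. Methodology

We first measure what clipping can lose. Proofs not given in the text are in the Appendix.

**Proposition 1** (Cost of Clipping). *Let $f$ be convex and $\eta\le1/L$. If $Q$ full steps produce an update with $\|\Delta\|\ge S$, then*
$$\frac{D(S\Delta/\|\Delta\|)}{D^*(S)}\ge\frac1{2\sqrt{1+2\eta LQ}}.$$
*For some convex quadratic in the plane, the limit of this ratio as $S\to0$ is at most $2/\sqrt{\eta LQ}$.*

Thus clipping can lose an unbounded factor, which supports the motivation of [1]. Stopping avoids this loss.

### 4.1. Boundary Stopping (BS)

> **Algorithm 1: Local update with boundary stopping**
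>
> 1. Set $x_0=w$.
> 2. For $k=0,\dots,Q-1$, set $x_{k+1}=x_k-\eta g_k$. If $\|x_{k+1}-w\|\ge S$, shorten this step so that equality holds, and leave the loop.
> 3. Let $\Delta^{\rm BS}$ be the last iterate minus $w$. Upload it with the usual noise.

**Lemma 1.** *If both methods use the same $\eta$, $Q$, $S$ and mini-batches, then $\|\Delta^{\rm BL}\|\le\|\Delta^{\rm BS}\|$ for every $\lambda$ and every sparsity level. Hence $D(\Delta^{\rm BL})\le D^*(\|\Delta^{\rm BS}\|)$.*

Indeed, if BS reaches the boundary, its update has norm $S$. Otherwise the penalty is never active, the two trajectories coincide, and masking and clipping can only shorten the update.

### 4.2. The Spiral Inequality

We compare a run with a point $u$ by viewing the run from $u$.

**Definition 3.** Let $\theta\in[0,\pi]$ be the angle between $w-u$ and $x_n-u$, and set
$$\ell=\ln\frac{\|w-u\|}{\|x_n-u\|},\qquad\Psi=\ell+\frac{\theta^2}{\ell}.$$
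If $u\in\{w,x_n\}$ or $\ell\le0$, set $\Psi=\infty$ instead.

**Theorem 1** (Spiral Inequality). *For every run and every $u$,*
$$f(w)-f(x_n)\ \ge\ \beta\,(1-e^{-\Psi})\Big[f(w)-f(u)-\tfrac\rho2\|w-u\|^2\Big].$$

For convex losses and small steps, the gap to $u$ shrinks by at least the factor $e^{-\Psi}$, up to an $O(\eta L)$ error. Approaching $u$ contributes $\ell$, and turning around $u$ contributes $\theta^2/\ell$. A run cannot travel far without doing one or the other.

**Theorem 2** (Tightness). *Let $\ell>0$, $0\le\theta<\pi$, $w=(1,0)$ and $u=0$. There are $T>0$ and convex losses $F_n\ge0$ on $\mathbb R^2$, with $O(\sqrt n)$-Lipschitz gradients, such that $n$ steps of size $T/n$ give*
$$x_n\to e^{-\ell}(\cos\theta,\sin\theta),\quad F_n(w)\to1,\quad F_n(u)\to0,\quad F_n(x_n)\to e^{-\ell-\theta^2/\ell}.$$

In these examples $\eta L\to0$. Any larger $L$ is also a valid smoothness constant, so the examples are available for every fixed value of $\eta L$ as well.

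## 5. Theoretical Results

### 5.1. Privacy Analysis

The vector $\Delta^{\rm BS}$ has norm at most $S$ and is computed from $w$ and one agent's data. Every privacy guarantee for DP-FedAvg that uses only these two properties therefore holds for BS with the same noise. The number of local steps taken must not be revealed.

### 5.2. The Gain from Regularization

Define
$$\Psi_\star=\min_{\ell>0}\frac{\ell^2+\arccos^2(e^{-\ell}/2)}{\ell},\qquad c_\star=1-e^{-\Psi_\star}.\tag{3}$$
With $\theta=\arccos(e^{-\ell}/2)$, the numerator has second derivative $2(1-\theta\cot\theta)/\sin^2\theta>0$, so the quotient is unimodal. Its minimum lies at $\ell\approx1.229$, which gives $\Psi_\star\approx2.8789$ and $c_\star\approx0.9438$.

**Theorem 3** (Stopping versus the Best Update). *There are absolute constants $C,\tau_0>0$ such that the following holds for every run of $n$ steps, with $R=\|\Delta\|$.*

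*(a) $D(\Delta)\ge\beta c_\star\big(D^*(R)-\rho R^2/2\big)$.*

*(b) If $f$ is convex and $\eta L\le1$, then*
$$D(\Delta)\ge c_\star D^*(R)-\tfrac\eta2\|g_0\|^2\quad\text{and}\quad D(\Delta)\ge(c_\star-C/n)\,D^*(R).$$

*(c) If $f$ is convex and $\eta L\le\tau_0$, then $D(\Delta)\ge c_\star D^*(R)$.*

*(d) Conversely, for each fixed $\eta L$ there are convex planar instances, one for each large $n$, with $D(\Delta)/D^*(R)\to c_\star$. On these instances take $S=1$, $Q\ge n$ and any fixed $\lambda>0$. Then the decrease of BS, divided by that of a clipped exact minimizer of the BLUR objective, also tends to $c_\star$.*

By Lemma 1, under the conditions of (c),
$$D(\Delta^{\rm BL})\le D(\Delta^{\rm BS})/c_\star\le1.06\,D(\Delta^{\rm BS}).$$
This holds for every dimension, condition number, threshold, penalty and sparsity level.

For convex losses, part (a) exceeds the constant $0.839$ of [6] whenever $\eta L\le0.2$, and it also holds for projected steps (Appendix B). Parts (b) and (d) show that, even at $\eta=1/L$, the worst-case fraction for the $n$-th iterate tends to $c_\star$. Part (c) shows that small positive steps incur no discretization loss in the worst case. We have not optimized the constants: the proof gives $C=64000$ and a very small $\tau_0$.

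### 5.3. The Gain from Sparsification

A mask splits an update into two orthogonal parts, so it corresponds to $\theta=\pi/2$.

**Theorem 4** (Masks). *Let $f$ be convex and let $\Delta\ne0$ be the update of a run. Let $M$ be a coordinate mask that removes a fraction $\kappa=1-\|M\Delta\|^2/\|\Delta\|^2$ of the squared norm.*

*(a) If $0<\kappa<\frac12$ and $\ell=\frac12\ln\frac{1-\kappa}\kappa$, then*
$$D(M\Delta)\le\frac{D(\Delta)}{\beta\,(1-e^{-\ell-\pi^2/(4\ell)})}\le\frac{D(\Delta)}{\beta\,(1-e^{-\pi})}.$$

*(b) For each $\kappa\in(0,\frac12)$ there are planar instances with $\eta L\to0$ on which the LUS mask removes a fraction tending to $\kappa$ and attains the first bound in the limit.*

*(c) If $\kappa>\frac12$ and $\eta\le1/L$, then $D(M\Delta)<D(\Delta)$.*

In the small-step limit, the largest gain is $1/(1-e^{-\pi})\approx1.045$, reached at $\kappa=1/(1+e^\pi)$. Part (c) is a direct consequence of (2), and (b) shows that its threshold is exact. On suitable losses, LUS shortens an update by any factor below $\sqrt2$ without raising the loss. No mask can do so by a factor above $\sqrt2$.

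### 5.4. Stochastic Gradients and the Global Loss

**Corollary 1** (Mini-Batches). *Let $f$ be convex with $\|\nabla f\|\le G$. Suppose both methods use conditionally unbiased gradient estimates with conditional variance at most $\sigma_l^2$. Then*
$$\mathbb E\,D(\Delta^{\rm BS})\ge\beta c_\star\,\mathbb E\,D(\Delta^{\rm BL})-4G\eta\sigma_l\sqrt Q.$$

**Corollary 2** (One Private Round). *Let every $f_i$ be convex, with $\|\nabla f_i-\nabla\bar f\|\le\sigma_g$ everywhere. Suppose that all $P$ agents run BS with exact gradients and reach the boundary. Let $\bar D^*(S)$ be the best decrease of $\bar f$. Then the next global model satisfies*
$$\bar f(w)-\mathbb E\bar f(w^+)\ge\beta c_\star\bar D^*(S)-2\sigma_gS-\frac{Ld\sigma^2S^2}{2P^2}.$$
*For any local rule whose updates have norm at most $S$, the left side is at most $\bar D^*(S)$.*

## 6. Conclusion

For smooth convex losses, exact gradients and small steps, stopping at the boundary obtains more than $94\%$ of the local decrease available at the same norm. The exact limits on the gains from BLUR and LUS are both set by logarithmic spirals.

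These results do not predict the test accuracy of deep networks. They suggest BS as a baseline, because in the small-step regime a substantially larger local gain must come from nonconvexity or gradient noise. The largest valid $\tau_0$, and the exact constant for $\tau_0<\eta L<1$, remain open.

## Appendix

Throughout, $A_k=\sum_{j=k}^{n-1}\eta_j\|g_j\|^2$, and $D$ abbreviates $D(\Delta)$.

### A. A Lemma on Polygonal Paths

**Lemma 2.** *Let $x_0=w$ and $x_{k+1}=x_k-\eta_kg_k$, for arbitrary vectors $g_k$ and numbers $\eta_k>0$. Suppose that $b>0$, $\xi_k\ge0$ and*
$$\langle g_k,x_k-u\rangle\ge b+A_k+\xi_k\qquad(0\le k<n).$$
*Then $\|x_k-u\|$ is positive and strictly decreasing, and*
$$\Psi\le\ln\Big(1+\frac{A_0}b\Big)-J,\qquad J:=\sum_{k<n}\int_{b+A_{k+1}}^{b+A_k}\frac{\xi_k\,dm}{m(m+\xi_k)}\ge0.$$

*Proof.* Traverse the $k$-th segment at constant velocity in time $\eta_k$, and let $z(t)$ be the position minus $u$. On that segment, let $m(t)$ decrease linearly from $b+A_k$ to $b+A_{k+1}$. Both $m$ and $\alpha=-\langle\dot z,z\rangle$ have slope $-\|g_k\|^2$ there, so $\alpha\ge m+\xi_k>0$ on the closed segment. Thus $z$ never vanishes and $\|z\|$ strictly decreases.

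Define the radial and angular speeds
$$\mu=-\frac d{dt}\ln\|z\|=\frac\alpha{\|z\|^2},\qquad\omega=\Big\|\frac d{dt}\frac z{\|z\|}\Big\|.$$
Then $\int\mu=\ell$, $\int\omega\ge\theta$ and $\|\dot z\|^2=\|z\|^2(\mu^2+\omega^2)$. Cauchy–Schwarz gives $\theta^2\le\ell\int\omega^2/\mu$. Since $\dot m=-\|\dot z\|^2$,
$$\Psi\le\int\frac{\mu^2+\omega^2}\mu\,dt=\int\frac{\|\dot z\|^2}\alpha\,dt\le\sum_k\int_{b+A_{k+1}}^{b+A_k}\frac{dm}{m+\xi_k}.$$
The last expression equals $\ln(1+A_0/b)-J$. ∎

### B. Proof of Theorem 1

Smoothness and weak convexity give, for every $y$,
$$f(x_{k+1})-f(y)\le\langle g_k,x_k-y\rangle-\beta\eta_k\|g_k\|^2+\tfrac\rho2\|x_k-y\|^2.\tag{4}$$
Taking $y=x_k$ and summing yields $f(x_k)-f(x_n)\ge\beta A_k$. In particular, $A_0\le D/\beta$. Put $r_k=\|x_k-u\|$ and
$$b=f(x_n)-f(u)-\tfrac\rho2r_0^2-(1-\beta)A_0.$$

We claim that $b\le A_0/(e^\Psi-1)$. This is clear if $b\le0$, so suppose $b>0$. Whenever $r_k\le r_0$, inequality (4) with $y=u$ gives
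$$\langle g_k,x_k-u\rangle\ge f(x_n)-f(u)+\beta A_k-\tfrac\rho2r_0^2\ge b+A_k.$$
The right side exceeds $\eta_k\|g_k\|^2$, so $r_{k+1}\le r_k$. By induction the displayed inequality holds for every $k$. Lemma 2 with $\xi_k=0$ proves the claim.

The bracket in Theorem 1 therefore equals
$$D+(1-\beta)A_0+b\le D+\frac D\beta\Big(1-\beta+\frac1{e^\Psi-1}\Big)=\frac D{\beta(1-e^{-\Psi})}.\qquad∎$$

*Projected steps.* Suppose that each step is projected onto a closed convex set containing $w$, and put $g_k=(x_k-x_{k+1})/\eta_k$. Then $\langle\nabla f(x_k)-g_k,y-x_{k+1}\rangle\ge0$ for feasible $y$, so (4) holds for those $y$. Theorem 1 and Theorem 3(a) thus remain valid for feasible comparators.

### C. Proof of Theorem 2

Put $a=\theta/\ell$. Choose a closed interval $I$ of length less than $\pi$ whose interior contains $[0,\theta]$. Write $\mathbf e_\phi=(\cos\phi,\sin\phi)$ and $\mathbf e'_\phi=(-\sin\phi,\cos\phi)$, and define
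$$p_\phi=e^{-a\phi}(\mathbf e_\phi-a\mathbf e'_\phi),\qquad F(x)=\max\Big\{0,\ \max_{\phi\in I}\langle p_\phi,x\rangle\Big\}.$$
The function $F$ is convex, Lipschitz and nonnegative. For $\psi\in I$,
$$\partial_\phi\langle p_\phi,\mathbf e_\psi\rangle=(1+a^2)e^{-a\phi}\sin(\psi-\phi),$$
so the inner maximum is attained at $\phi=\psi$. On the interior of the sector spanned by $I$ we therefore have
$$F(r\mathbf e_\psi)=re^{-a\psi},\qquad\nabla F(r\mathbf e_\psi)=p_\psi.$$

The gradient flow from $w$ satisfies $\dot r=-e^{-a\psi}$ and $r\dot\psi=ae^{-a\psi}$. It follows the logarithmic spiral $\psi=-a\ln r$, with $\dot r=-r^{a^2}$. At a finite time $T$ it reaches $e^{-\ell}\mathbf e_\theta$, where $F=e^{-\ell-\theta^2/\ell}$. It stays inside the sector until some time $T'>T$.

Let $F_n$ be the convolution of $F$ with a standard nonnegative mollifier of radius $n^{-1/2}$. These functions are convex, nonnegative and uniformly Lipschitz. They converge uniformly to $F$, and their gradients are $O(\sqrt n)$-Lipschitz.

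Near the spiral, $\nabla F$ is Lipschitz and $\nabla F_n=\nabla F+O(n^{-1/2})$. By the discrete Grönwall inequality, the interpolated iterates with step $T/n$ converge to the flow uniformly on $[0,T']$. All four limits follow. ∎

### D. Proof of Theorem 3

Write $D^*=D^*(R)$. We may assume $D^*>0$. Let $u$ minimize $f$ on the ball of radius $R$ around $w$.

**Part (a).** If $\Psi<\infty$, the law of cosines and $\|x_n-w\|\ge\|u-w\|$ give $\cos\theta\le e^{-\ell}/2$. Hence $\Psi\ge\Psi_\star$ in every case. Now apply Theorem 1 and use $D\ge0$.

**Parts (b) and (c).** The only numerical fact we need is $1-c_\star>1/20$, which follows by evaluating the quotient in (3) at $\ell=1.2$. Rescaling the variable and the loss preserves $\eta L$, so we may normalize $R=D^*=1$ when convenient.

*Step 1: the discretization error.* Let $E_k=\eta_k\|g_k\|^2-f(x_k)+f(x_{k+1})$. Convexity gives $E_k\ge0$. By (1) and $1/L\ge\eta_k$,
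$$f(x_k)-f(x_{k+1})\ge\eta_k\langle g_{k+1},g_k\rangle+\tfrac{\eta_k}2\|g_k-g_{k+1}\|^2=\tfrac{\eta_k}2\big(\|g_k\|^2+\|g_{k+1}\|^2\big).$$
Thus $0\le E_k\le\frac{\eta_k}2(\|g_k\|^2-\|g_{k+1}\|^2)$, and the gradient norms do not increase. Together with $A_0\le D/\beta$, this gives
$$E:=\sum_kE_k=A_0-D\le\min\big\{\tfrac\eta2\|g_0\|^2,\ \eta LD\big\}.\tag{5}$$

Set $b=D^*-A_0$. Since every $E_k\ge0$, we have $f(x_k)-f(u)\ge b+A_k$. If $b>0$, then by (1), Lemma 2 applies with
$$\xi_k=\tfrac1{2L}\|g_k-\nabla f(u)\|^2.$$
It yields $b\le(1-c_\star)e^{-J}D^*$. Since $D=D^*-b-E$,
$$D\ge c_\star D^*+(1-c_\star)(1-e^{-J})D^*-E.\tag{6}$$
If $b\le0$, then $D\ge D^*-E$. In both cases $D\ge c_\star D^*-E$, and (5) gives the first bound in (b).

*Step 2: part (c) when $\|g_0\|\le KD^*/R$, with $K=2000$.* We show that the gain $J$ from smoothness outweighs $E$. Normalize $R=D^*=1$, take $\eta L\le1/20$, and suppose for a contradiction that $D<c_\star$.

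Then $f(x_k)-f(u)>1/20$ for all $k\le n$, and $b=1-D-E>0$. Lemma 2 gives $\|x_k-u\|\le1$, while convexity gives $\|g_k\|\,\|x_k-u\|>1/20$. Consequently,
$$\|g_k\|>\frac1{20},\qquad\|x_n-u\|>\frac1{20K},\qquad t:=\sum_k\eta_k\le400A_0\le400.$$

We claim that
$$\|\nabla f(u)\|\le1,\qquad\|\Delta+t\nabla f(u)\|\ge\frac1{40K}.\tag{7}$$
If $\|u-w\|<1$, then $\nabla f(u)=0$ and the claim is clear. Otherwise $\nabla f(u)=\nu(w-u)$ with $\nu\ge0$, and convexity gives $\nu\le f(w)-f(u)=1$. The second norm in (7) is then at least the distance from $x_n$ to the line through $w$ and $u$, which is $\|x_n-u\|\sin\theta$. The triangle is isosceles, so $\cos\theta=\|x_n-u\|/2\in[0,\frac12]$. This proves (7).

Since $\Delta+t\nabla f(u)=-\sum_k\eta_k(g_k-\nabla f(u))$, Cauchy–Schwarz gives
$$V:=\sum_k\eta_k\|g_k-\nabla f(u)\|^2\ge\frac1{400\,(40K)^2}.$$
In the integrals defining $J$ we have $m\le1$ and $\xi_k\le(K+1)^2/(2L)$. Hence
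$$J\ge\sum_k\eta_k\|g_k\|^2\frac{\xi_k}{1+\xi_k}\ge\frac V{400\,(2L+(K+1)^2)}\ge\frac{c_1}{1+L}$$
for an absolute constant $c_1\in(0,1)$. The middle term of (6) is therefore at least $c_1/(40(1+L))$.

On the other hand, (5) gives
$$E\le\eta L\min\Big\{\frac{K^2}{2L},1\Big\}\le\frac{K^2\eta L}{1+L}.$$
If $\eta L\le\tau_0:=c_1/(40K^2)$, then (6) yields $D\ge c_\star$, a contradiction.

*Step 3: removing the steep initial steps.* Take any run with $\eta L\le1$ and normalize $R=D^*=1$. We may assume $D<c_\star$. Let $j$ be the first index below $n$ with $\|g_j\|\le80$, or $j=n$ if there is none. Put $D_0=f(w)-f(x_j)\le D$ and $q=\|x_j-w\|$. Since $\beta\ge1/2$,
$$q\le\frac1{80}\sum_{k<j}\eta_k\|g_k\|^2\le\frac{D_0}{40}<\frac1{40}.$$
In particular, $j<n$.

Consider the remaining run from $x_j$. Let $R_1$ be the norm of its update, $D_1=D-D_0$ its decrease, and $D_1^*$ its best decrease at radius $R_1$. We have $|R_1-1|\le q$ and $\|u-x_j\|\le1+q$. So its ball contains $x_j+\frac{1-q}{1+q}(u-x_j)$, and convexity gives
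$$D_1^*\ge(1-2q)(1-D_0)\ge1-\tfrac{21}{20}D_0.$$
Because $c_\star<20/21$, it follows that
$$D_0+c_\star D_1^*\ge c_\star.\tag{8}$$

Also $D_1^*\ge\frac{19}{20}\cdot\frac1{20}$ and $R_1\le\frac{41}{40}$, so $\|g_j\|\le KD_1^*/R_1$. If $\eta L\le\tau_0$, Step 2 gives $D_1\ge c_\star D_1^*$, and (8) proves (c).

For any $\eta L\le1$, Step 1 gives $D_1\ge c_\star D_1^*-3200\eta$, so $D\ge c_\star-3200\eta$ by (8). Since $f(x_n)-f(u)>1/20$, inequality (2) gives $(n-1)\eta\le10$. Thus $\eta\le20/n$ for $n\ge2$, which proves the second bound in (b) with $C=64000$. For $n=1$ that bound is trivial.

**Part (d).** Apply Theorem 2 with the minimizing $\ell$ in (3) and $\theta=\arccos(e^{-\ell}/2)<\pi/2$. Then $R\to1=\|u-w\|$. The $F_n$ are nonnegative and uniformly Lipschitz, so $D^*(R)\to1$, while $D\to c_\star$.

Along the spiral,
$$\frac d{dt}\tfrac12\|x-w\|^2=e^{-a\psi}\big(\cos\psi+a\sin\psi-e^{-\psi/a}\big).$$
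The expression in parentheses is concave on $[0,\pi/2]$ and vanishes at $0$. At $\pi/2$ it equals $a-e^{-\pi/(2a)}>0$. It is therefore positive on $(0,\pi/2]$. So the spiral first meets the unit circle around $w$ at time $T$, and crosses it there. Uniform convergence on $[0,T']$ gives $D(\Delta^{\rm BS})\to c_\star$.

The minimum of the BLUR objective is at most $F_n(u)\to0$. At a minimizer, both the loss and the penalty therefore tend to zero. Clipping moves the minimizer by $o(1)$, so its decrease tends to $1$. ∎

### E. Proof of Theorem 4

Take $u=w+M\Delta$. The vectors $w-u$ and $x_n-u$ are orthogonal, with squared norms $(1-\kappa)\|\Delta\|^2$ and $\kappa\|\Delta\|^2$. Part (a) follows from Theorem 1 and $\ell+\pi^2/(4\ell)\ge\pi$. Part (c) holds because the right side of (2) is negative.

For (b), apply Theorem 2 with $\theta=\pi/2$ and the given $\ell$, so that $a=\pi/(2\ell)$. Then
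$$\Delta\to(-1,e^{-\ell}),\qquad\nabla F_n(x_n)\to e^{-a\pi/2}(a,1).$$
The limiting LUS scores are proportional to $a$ and $e^{-\ell}$, and $a>1/\ell>e^{-\ell}$. With one layer and one retained coordinate, LUS therefore keeps the first coordinate for large $n$. The removed fraction tends to $1/(1+e^{2\ell})=\kappa$, and $w+M\Delta\to0$. Hence $D(M\Delta)\to1$ and $D(\Delta)\to1-e^{-\ell-\pi^2/(4\ell)}$. ∎

### F. Proofs of Proposition 1 and the Corollaries

**Proposition 1.** Put $\Sigma=\sum_{k<Q}\|g_k\|^2$. Then $D(\Delta)\ge\eta\Sigma/2$ and $\|\Delta\|\le\eta\sqrt{Q\Sigma}$. Concavity of $D$ gives
$$D(S\Delta/\|\Delta\|)\ge\tfrac S2\sqrt{\Sigma/Q},\qquad D^*(S)\le S\|g_0\|.$$
Smoothness gives $\|g_{k+1}\|\ge(1-\eta L)\|g_k\|$. Put $q=(1-\eta L)^2$ and use $q^Q\le1/(1+Q(1-q))$ to obtain
$$\frac\Sigma{Q\|g_0\|^2}\ge\frac{1-q^Q}{Q(1-q)}\ge\frac1{1+2\eta LQ}.$$
This proves the lower bound.

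For the example, scale so that $L=1$. Take $w=0$ and $f(y)=\frac12y_1^2-\sqrt{\eta Q}\,y_1-y_2$. Then $0\le\Delta_1\le\sqrt{\eta Q}$ and $\Delta_2=\eta Q$. As $S\to0$, the ratio tends to
$$\frac{\langle-g_0,\Delta\rangle}{\|g_0\|\,\|\Delta\|}\le\frac{2\eta Q}{\sqrt{\eta Q}\cdot\eta Q}=\frac2{\sqrt{\eta Q}}.\qquad∎$$

**Corollary 1.** Couple the two methods through the same mini-batches. Let $\hat x_k$ and $x_k$, for $k\le Q$, be the unstopped stochastic and exact iterates, and put $Z=\max_k\|\hat x_k-x_k\|$.

By (1), the map $x\mapsto x-\eta\nabla f(x)$ is nonexpansive. Hence $\|\hat x_k-x_k\|^2+(Q-k)\eta^2\sigma_l^2$ is a nonnegative supermartingale. The maximal inequality gives $\Pr(Z\ge y)\le\min\{1,Q\eta^2\sigma_l^2/y^2\}$, so $\mathbb EZ\le2\eta\sigma_l\sqrt Q$.

Cut the exact path at the same step, and the same fraction of that step, at which BS ends. This gives a run whose update is within $Z$ of $\Delta^{\rm BS}$. Both $D$ and $D^*$ are $G$-Lipschitz, so Theorem 3(a) and Lemma 1 give
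$$D(\Delta^{\rm BS})\ge\beta c_\star D^*(\|\Delta^{\rm BS}\|)-2GZ\ge\beta c_\star D(\Delta^{\rm BL})-2GZ.$$
Take expectations. ∎

**Corollary 2.** On the ball of radius $S$, the decreases of $f_i$ and $\bar f$ differ by at most $\sigma_gS$. By Theorem 3(a), each agent's update therefore decreases $\bar f$ by at least $\beta c_\star\bar D^*(S)-2\sigma_gS$. By convexity, so does their average. By smoothness, the noise adds at most $Ld\sigma^2S^2/(2P^2)$ to the expected loss.

For any other rule, the average update lies in the ball, and by Jensen's inequality the noise cannot lower the expected loss. ∎
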